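# Correcting Uniform Precision $s$-step Lanczos After the Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $s$-step Lanczos with unit roundoff $\varepsilon$ and basis condition number $\Gamma$, the recurrence holds to $O(\varepsilon\Gamma)$, while normality and local orthogonality hold only to $O(\varepsilon\Gamma^2)$. Carson and Gergelits reduce the larger errors by using extended precision. We ask whether these errors can instead be measured in working precision and undone afterwards. Taking the known error bounds as hypotheses, we show that two extra inner products per step give a corrected quadrature rule whose error bound has no $\Gamma^2$ term. For eigenvalues, the answer depends on the number $q$ of distinct eigenvalues in a window around the target. Suppose that the target is represented in the starting vector, that the run is long enough for the window, and that the errors are small compared with the window. Then the tridiagonal matrix and the extra inner products determine the target to $O(\varepsilon\Gamma^{2-1/(2q-1)})$. Keeping all Lanczos vectors improves this to $O(\varepsilon\Gamma^{2-1/q})$. The constants depend on $q$, and polynomially on the iteration count and the inverse starting weight. Both exponents are optimal among recurrences obeying the error bounds. For an isolated eigenvalue, both equal the exponent 1 of the mixed precision algorithm.

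## 1. Introduction

The Lanczos algorithm reduces a symmetric matrix $A\in\mathbb R^{n\times n}$ and a unit vector $v_1$ to a tridiagonal matrix $T\in\mathbb R^{m\times m}$. The eigenvalues of $T$, the Ritz values, approximate eigenvalues of $A$, and $e_1^T\varphi(T)e_1$ approximates $v_1^T\varphi(A)v_1$. Each iteration needs inner products, and hence global reductions. The $s$-step variant obtains the inner products for $s$ iterations from one Gram matrix of a Krylov basis.

This variant commits two kinds of error [2]. If $\Gamma$ is the largest condition number of the bases, the three-term recurrence is perturbed by $\varepsilon_1=O(\varepsilon\Gamma)$. The normality of the Lanczos vectors and the orthogonality of consecutive ones are perturbed by $\varepsilon_0=O(\varepsilon\Gamma^2)$. Carson and Gergelits [3] showed that forming and applying the Gram matrix in precision $\varepsilon^2$ lowers $\varepsilon_0$ to $O(\varepsilon\Gamma)$. Paige's eigenvalue bounds involve $\max(\varepsilon_0,\varepsilon_1)$, so they predict that eigenvalue estimates improve by a factor of about $\Gamma$ [3, Section 6].

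The errors that extended precision suppresses are, however, easy to observe. The numbers $v_j^Tv_j$ and $v_j^Tv_{j+1}$ can be computed in working precision, and the iteration need not wait for them. This suggests a question. *If we run the uniform precision algorithm unchanged and record these errors, how much of the lost accuracy can be recovered?*

In this work we answer the question in terms of $\varepsilon_0$ and $\varepsilon_1$. The recorded numbers define a tridiagonal matrix $\Delta$. We show that correcting the quadrature rule to first order in the direction $\Delta$ leaves no higher order remainder in $\varepsilon_0$.

For eigenvalues the recovery can be partial. The table gives the worst-case uncertainty in an eigenvalue $\lambda$ when a window around it contains at most $q$ distinct eigenvalues, including $\lambda$, with arbitrary spacing.

| Data retained | $q=1$ | $q=2$ | General $q$ |
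|---|---|---|---|
| Recurrence coefficients only | $\varepsilon\Gamma^2$ | $\varepsilon\Gamma^2$ | $\varepsilon\Gamma^2$ |
| Coefficients, $v_j^Tv_j$ and $v_j^Tv_{j+1}$ | $\varepsilon\Gamma$ | $\varepsilon\Gamma^{5/3}$ | $\varepsilon\Gamma^{2-1/(2q-1)}$ |
| Coefficients and all Lanczos vectors | $\varepsilon\Gamma$ | $\varepsilon\Gamma^{3/2}$ | $\varepsilon\Gamma^{2-1/q}$ |

The upper bounds require the conditions of Theorem 5.2 on the length of the run and the size of the errors. They omit factors that depend on $q$, and polynomially on $m$ and the inverse weight of $\lambda$ in $v_1$. The matching lower bounds concern all recurrences that obey the error bounds, with no further products with $A$ allowed. They show that those error bounds imply nothing better. We do not claim that a particular floating point implementation attains them.

Section 2 reviews earlier work, and Section 3 states our hypotheses. The correction is derived in Section 4 and applied to eigenvalues in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

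## 2. Related work

Our starting point is Paige's error analysis [10, 11], as extended to the $s$-step algorithm in [2, 3]. Greenbaum [7] interpreted a perturbed Lanczos run as an exact run for a larger matrix, and Knizhnerman [8] bounded the error of the computed quadrature rule. Building on Paige's augmentation [12], Chen [4] recently gave a short construction of the larger matrix, which we adapt in Lemma 5.3. Knyazev [9] refined this construction and used it to extract eigenvectors from clusters of Ritz values. The bounds in these works depend on both kinds of local error. In the classical algorithm little is lost by this, since the two are comparable.

The entries of $\Delta$ are the classical first variations of the recurrence coefficients of orthogonal polynomials under a change of measure; see Fischer [5] and Gautschi [6]. For an exact recurrence, our quadrature rule is the inverse form of that calculation. The point here is that it remains stable when the recurrence is perturbed and global orthogonality is lost. The use of only local inner products is in the spirit of the analysis of conjugate gradient error estimates by Strakoš and Tichý [14].

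Contour moments of the resolvent were used to compute eigenvalues by Sakurai and Sugiura [13]. The exponent $1/(2q-1)$ for recovering $q$ atoms from noisy moments is known from super-resolution [1] and mixture estimation [15]. What we add is that a Lanczos run supplies such moments on the length scale $\varepsilon_0$, with noise $\varepsilon_1/\varepsilon_0$, and that in the worst case the recorded data allow no better estimate.

## 3. The $s$-step Lanczos method and its errors

Norms are 2-norms unless marked otherwise, and $x^T$ denotes the transpose without conjugation. We use the algorithm only through the following properties.

**Definition 3.1.** Let $0<\varepsilon_1\le\varepsilon_0\le1/12$ and $\sigma\ge\|A\|$. A *run* of length $m$ for $A$ consists of vectors $v_1,\dots,v_{m+1}$ with $\|v_1\|=1$, and real *coefficients* $\alpha_j$ and $0<\beta_{j+1}\le2\sigma$ for $j\le m$, such that

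$$AV=VT+\beta_{m+1}v_{m+1}e_m^T+F. \tag{3.1}$$

Here $V=[v_1,\dots,v_m]$, $F=[f_1,\dots,f_m]$, and $T$ is symmetric tridiagonal with $T_{jj}=\alpha_j$ and $T_{j,j+1}=\beta_{j+1}$. With

$$d_j=v_j^Tv_j,\qquad p_j=\beta_{j+1}v_j^Tv_{j+1},\qquad p_0=0,$$

we require

$$\|f_j\|\le\varepsilon_1\sigma,\qquad |d_j-1|\le\varepsilon_0/2,\qquad |p_j|\le\varepsilon_0\sigma. \tag{3.2}$$

A *measurement* of the run consists of numbers $\hat d_j,\hat p_j$ with $|\hat d_j-d_j|\le\varepsilon_1$ and $|\hat p_j-p_j|\le\varepsilon_1\sigma$.

To first order in $\varepsilon$, and under the assumptions made there, [2, Theorem 4.2] shows that uniform precision $s$-step Lanczos produces a run with

$$\varepsilon_0=O(\varepsilon\Gamma^2),\qquad \varepsilon_1=O(\varepsilon\Gamma). \tag{3.3}$$

Here $\Gamma$ is the maximum of $\|\mathcal Y^+\|\,\|\,|\mathcal Y|\,\|$ over the computed bases $\mathcal Y$. The constants depend on $n$, $s$, the sparsity of $A$, and the relative norms of $|A|$ and of the basis coefficients. For the mixed precision algorithm, both parameters are $O(\varepsilon\Gamma)$ [3, Theorem 4.2]. We take (3.1) and (3.2) as exact hypotheses and drop no further terms.

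Inner products in working precision give a measurement once $\varepsilon_1$ is enlarged, if necessary, to a small multiple of $n\varepsilon$. This preserves (3.3). They cost about $4n$ flops per Lanczos vector formed, after which the vector can be discarded. All their partial sums can be combined in one reduction at the end. Subsequent computations involve only $m\times m$ matrices, and we treat them as exact.

We need the following identity of Paige [10].

**Lemma 3.2.** *Let $R$ be the strictly upper triangular part of $V^TV$. Then*

$$TR-RT=\beta_{m+1}V^Tv_{m+1}e_m^T+H,$$

*where $H$ is upper triangular, with*

$$H_{jj}=p_{j-1}-p_j,\qquad H_{ij}=v_i^Tf_j-v_j^Tf_i+T_{ij}(d_i-d_j)\quad(i<j).$$

*Proof.* The matrix $TR-RT$ is upper triangular, and its diagonal is found by direct multiplication. For the remaining entries, multiply (3.1) by $V^T$ and equate the result with its transpose. ∎

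## 4. Correcting the quadrature rule

Define the symmetric tridiagonal matrix $\Delta$ by

$$\Delta_{jj}=p_j-p_{j-1},\qquad \Delta_{j,j+1}=\tfrac12\beta_{j+1}(d_{j+1}-d_j).$$

Define $\hat\Delta$ in the same way from a measurement. Let $(\theta_i,u_i)$ be the orthonormal eigenpairs of $T$, and put $\zeta_i=e_1^Tu_i$. The *corrected rule* is

$$\Lambda(\varphi)=\sum_i\zeta_i^2\varphi(\theta_i)+\sum_{i,l}\zeta_i\zeta_l\,(u_i^T\hat\Delta u_l)\,\varphi[\theta_i,\theta_l], \tag{4.1}$$

where brackets denote divided differences. The first sum is the usual Lanczos quadrature. The second is the derivative of $e_1^T\varphi(T+t\hat\Delta)e_1$ at $t=0$.

**Theorem 4.1.** *Consider a run and a measurement of it.*

*(a) For $z\in\mathbb C$ outside the spectra of $A$ and $T$, put*

$$y=y(z)=(z-T)^{-1}e_1,\qquad r=\beta_{m+1}y_mv_{m+1}+Fy.$$

*Let $E$ be the symmetric matrix with $E_{ij}=v_j^Tf_i$ for $i\le j$. Then*

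$$v_1^T(z-A)^{-1}v_1=y_1+y^T(\Delta+E)y+r^T(z-A)^{-1}r. \tag{4.2}$$

*(b) For every polynomial $\varphi$ of degree at most $2m-1$,*

$$|v_1^T\varphi(A)v_1-\Lambda(\varphi)|\le9m\varepsilon_1\sigma\max|\varphi'|+\tfrac12m(\varepsilon_1\sigma)^2\max|\varphi''|, \tag{4.3}$$

*where the maxima are over an interval containing the spectra of $A$ and $T$.*

**Remarks.** The parameter $\varepsilon_0$ does not occur in (4.3). One would expect a first order correction to leave an error of order $\varepsilon_0^2=O(\varepsilon^2\Gamma^4)$, which exceeds $\varepsilon\Gamma$ when $\Gamma>\varepsilon^{-1/3}$. There is no such term because, for fixed $T$ and $F=0$, the numbers $d_j$ and $p_j$ depend linearly on the spectral measure of $(A,v_1)$. This is why the rule uses the derivative rather than the matrix $T+\hat\Delta$ itself.

### 4.1. Proof of Theorem 4.1

Put $x=Vy$. By (3.1), $v_1-(z-A)x=r$, so

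$$(z-A)^{-1}v_1=Vy+(z-A)^{-1}r. \tag{4.4}$$

Using this twice gives

$$v_1^T(z-A)^{-1}v_1=v_1^Tx+x^Tr+r^T(z-A)^{-1}r.$$

The first two terms are

$$v_1^Tx=y_1+e_1^TRy,\qquad x^Tr=\beta_{m+1}y_m\,y^TV^Tv_{m+1}+y^TV^TFy.$$

Since $Ty=zy-e_1$ and $Re_1=0$, Lemma 3.2 gives

$$-e_1^TRy=y^T(TR-RT)y=\beta_{m+1}y_m\,y^TV^Tv_{m+1}+y^THy.$$

Hence $v_1^Tx+x^Tr=y_1+y^T(V^TF-H)y$. The symmetric part of $V^TF-H$ is $\Delta+E$, which proves (a).

As $z\to\infty$ we have $y_m=O(z^{-m})$, and therefore

$$r^T(z-A)^{-1}r=2r^T(z-A)^{-1}Fy-y^TF^T(z-A)^{-1}Fy+O(z^{-2m-1}).$$

Put $S(z)=y_1+y^T\hat\Delta y$ and $X=E+\Delta-\hat\Delta-2V^TF$. By (4.2) and (4.4),

$$v_1^T(z-A)^{-1}v_1-S(z)=y^TXy+2v_1^T(z-A)^{-1}Fy-y^TF^T(z-A)^{-1}Fy+O(z^{-2m-1}).$$

Multiply by $\varphi(z)/(2\pi\mathrm i)$ and integrate over a large circle. The left side gives $v_1^T\varphi(A)v_1-\Lambda(\varphi)$, and the last term on the right gives zero.

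Expand the other terms in the eigenvectors of $A$ and $T$. The first two produce first divided differences of $\varphi$, and the third produces second divided differences. By Cauchy–Schwarz, their total is at most

$$(\|X\|_F+2\|F\|_F)\max|\varphi'|+\tfrac12\|F\|_F^2\max|\varphi''|.$$

The entries of $E$ and $V^TF$ are at most $1.03\,\varepsilon_1\sigma$ in modulus. Those of the tridiagonal matrix $\Delta-\hat\Delta$ are at most $2\varepsilon_1\sigma$. Also $\|F\|_F\le\sqrt m\,\varepsilon_1\sigma$. Thus

$$\|X\|_F+2\|F\|_F\le(3.1m+5.5\sqrt m)\,\varepsilon_1\sigma\le9m\varepsilon_1\sigma,$$

which proves (b). ∎

## 5. Accuracy of eigenvalues

The two error parameters enter through

$$\tau=(2m+6)\,\varepsilon_1\sigma,\qquad \omega=160\,m^{5/2}\varepsilon_0\sigma .$$

Note that $\tau\le\omega$. The entrywise bounds above give

$$\|E+\Delta-\hat\Delta\|\le\tau,\qquad\|F\|\le\tau/6. \tag{5.1}$$

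The *weight* of an eigenvalue of $A$ is the squared norm of the projection of $v_1$ onto its eigenspace. Eigenvalues are counted without multiplicity.

Call a circle $|z-c|=\varrho$, with $c$ real and $\varrho\ge\tau$, *separating* if its distance from the spectra of $A$ and $T$ is at least $\varrho/2$. For such a circle define

$$M_j=\frac1{2\pi\mathrm i}\oint\Big(\frac{z-c}{\varrho}\Big)^jS(z)\,dz .$$

Equivalently, $M_j$ is the rule (4.1) applied to the function that equals $((x-c)/\varrho)^j$ inside the circle and zero outside. With maxima taken over the circle, put

$$\xi=\max\beta_{m+1}|y_m(z)|,\qquad \eta=2\varrho\tau\max\|y(z)\|^2+5\xi^2.$$

Both numbers can be computed from the coefficients and $\tau$.

**Theorem 5.1.** *Let a separating circle enclose at most $q$ eigenvalues $\lambda_l$ of $A$, with weights $w_l$, and put $t_l=(\lambda_l-c)/\varrho$.*

*(a) For all $j\ge0$, $\ \big|M_j-\sum_lw_lt_l^j\big|\le\eta$.*

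*(b) If the circle encloses exactly one eigenvalue $\lambda$, and $M_0\ne0$, then*

$$\hat\lambda=c+\varrho\,\frac{M_1}{M_0}\qquad\text{satisfies}\qquad|\hat\lambda-\lambda|\le\frac{3\varrho\eta}{2|M_0|}.$$

*(c) Take any nonnegative measure on $[-1,1]$ with at most $q$ atoms whose moments are within $\eta$ of $M_0,\dots,M_{2q-1}$. It has an atom within $4q(8q\eta/w_l)^{1/(2q-1)}$ of $t_l$, whenever this number is less than 2.*

The circle may enclose any number of Ritz values, so repeated copies of an eigenvalue need no special treatment. The next theorem makes no assumption on the Ritz values. It bounds how far apart the eigenvalues of two problems can be when they produce the same data.

**Theorem 5.2.** *For each $q\ge1$ there is a constant $C_q$ with the following property. Consider runs for $A$ and $A'$ with the same $m,\sigma,\varepsilon_0,\varepsilon_1$ and the same coefficients. Let $\lambda$ be an eigenvalue of $A$ of weight $w>0$, and let $0<\gamma\le\sigma$. Suppose that each matrix has at most $q$ eigenvalues in $(\lambda-2\gamma,\lambda+2\gamma)$, that*

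$$m\ge40\cdot2^q\,\frac\sigma\gamma\,\log^2\frac1{\varepsilon_1}, \tag{5.2}$$

*and that $C_q(\omega+\tau/w)\le\gamma$. Then*

$$\operatorname{dist}(\lambda,\operatorname{spec}A')\le C_q\Big(\omega+\frac\tau w\Big)^{1-1/k}\Big(\frac\tau w\Big)^{1/k} \tag{5.3}$$

*holds in each of the following cases:*

*(a) the runs have a common measurement, and $k=2q-1$;*

*(b) the runs have the same vectors $v_1,\dots,v_{m+1}$, and $k=q$.*

**Remarks.** Up to the factors omitted in Section 1, the bound (5.3) is $\varepsilon_0^{1-1/k}\varepsilon_1^{1/k}\sigma$. Under (3.3) this is $O(\varepsilon\Gamma^{2-1/k})\sigma$, which gives the last two rows of the table. For $q=1$ the bound is $C_1\tau/w$, with no dependence on $\varepsilon_0$.

The first row follows from (a) with $\varepsilon_1$ replaced by $\varepsilon_0$, since $\hat d_j=1$, $\hat p_j=0$ is then a measurement of every run. The same observation shows that in mixed precision the coefficients alone give $O(\varepsilon\Gamma)$ for every $q$.

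### 5.1. Proof of Theorem 5.1

On the circle, $\|(z-A)^{-1}\|\le2/\varrho$, and (5.1) gives $\|r\|^2\le2.1\xi^2+\tau^2\|y\|^2/18$. By (4.2) and (5.1),

$$\varrho\,|v_1^T(z-A)^{-1}v_1-S(z)|\le\varrho\tau\|y\|^2+4.2\xi^2+\tau^2\|y\|^2/9\le\eta.$$

Integration gives (a). For (b), let $t=(\lambda-c)/\varrho$. Since $|t|\le1/2$, part (a) gives $|M_1-tM_0|\le3\eta/2$.

For (c) we use an interpolation argument of the kind found in [15]. Let $\mu$ be the measure with masses $w_l$ at $t_l$, and let $\mu'$ be the given measure. Fix $l$, and put $\delta=\min\{2,\operatorname{dist}(t_l,\operatorname{supp}\mu')\}$. We may assume $\delta>0$.

The distances from $t_l$ to the other atoms of $\mu$ cut $[0,\delta]$ into at most $q$ intervals. Hence some circle about $t_l$, of radius less than $\delta$, has distance at least $\delta/(2q)$ from all atoms $x_1,x_2,\dots$ of both measures. There are at most $2q$ of these atoms.

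Let $g$ be the polynomial of degree at most $2q-1$ that interpolates 1 at the atoms inside this circle and 0 at the others. By Cauchy's formula, its Newton coefficients satisfy

$$|g[x_1,\dots,x_i]|\le\delta(2q/\delta)^i .$$

The monomial coefficients of $\prod_{j<i}(x-x_j)$ have absolute sum at most $2^{i-1}$. Those of $g$ therefore have absolute sum at most

$$2q\sum_{i=1}^{2q}(4q/\delta)^{i-1}\le4q(4q/\delta)^{2q-1}.$$

The moments of $\mu$ and $\mu'$ through degree $2q-1$ differ by at most $2\eta$. Consequently

$$w_l\le\int g\,d(\mu-\mu')\le8q\eta\,(4q/\delta)^{2q-1},$$

which proves (c). ∎

### 5.2. Proof of Theorem 5.2

We must find a separating circle of radius comparable to $\omega+\tau/w$ on which $\xi$ is small. The first lemma is the construction of Chen [4, Section 5]. We include the argument because our hypotheses differ from his.

**Lemma 5.3.** *The coefficients of a run are those of exact Lanczos applied to a symmetric matrix $\tilde A$ whose spectrum lies in $K=\operatorname{spec}A+[-\omega,\omega]$.*

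*Proof.* Scale the vectors to unit length, keeping the coefficients. The new residual columns have norm at most $4\varepsilon_0\sigma$. For the scaled vectors, Lemma 3.2 then gives

$$\|F\|\le4\sqrt m\,\varepsilon_0\sigma,\qquad\|H\|\le8m\varepsilon_0\sigma .$$

Let $V_+=[V,v_{m+1}]$, and write (3.1) as $AV=V_+\underline T+F$. Let $R_+$ be the strictly upper triangular part of $V_+^TV_+$. Put $W_+=(I+R_+)^{-1}$ and $U_+=I-W_+$, with leading $m\times m$ blocks $W$ and $U$. Then

$$(V_+W_+)^T(V_+W_+)=I-U_+^TU_+ .$$

Thus $\|U_+\|\le1$, $\|V_+W_+\|\le1$ and $\|W_+\|\le2$. Since $U_+^{m+1}=0$, stacking the blocks $V_+W_+U_+^i$ for $0\le i\le m$ gives a matrix $Q_+$ with orthonormal columns. Let $Q$ consist of its first $m$ columns.

Lemma 3.2 reads $\underline TR-R_+\underline T=\underline H$, where $\underline H$ is $H$ with a zero row appended. Hence

$$W_+\underline T-\underline TW=\underline TU-U_+\underline T=W_+\underline HW.$$

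Block $i$ of $Z=(I\otimes A)Q-Q_+\underline T$ equals

$$FWU^i-V_+W_+\underline HWU^i+V_+W_+(\underline TU^i-U_+^i\underline T).$$

Its norm is at most $2\|F\|+(2+4i)\|H\|$. Summing squares over the blocks gives $\|Z\|\le\omega/2$.

Since $Q^TZ$ is symmetric, so is

$$\tilde A=I\otimes A-ZQ^T-QZ^T(I-QQ^T).$$

This matrix satisfies $\tilde AQ=Q_+\underline T$ and $\|\tilde A-I\otimes A\|\le\omega$. ∎

We use two standard consequences. First, $\|g(T)e_1\|\le\max_K|g|$ for every polynomial $g$ of degree less than $m$. Second, an interval disjoint from $K$ contains at most one Ritz value, because an orthogonal polynomial has at most one zero in a gap of its measure.

**Lemma 5.4.** *Let $\lambda$ be an eigenvalue of $A$, and let $0<\gamma\le\sigma$. Suppose that $A$ has at most $q$ eigenvalues in $(\lambda-2\gamma,\lambda+2\gamma)$ and that (5.2) holds. Then every separating circle that encloses $\lambda$ and has $4\cdot3^{2^q}\omega\le\varrho\le\gamma/4$ satisfies*

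$$\xi\le\tau/\varrho,\qquad\eta\le13\tau/\varrho.$$

*Proof.* Fix $z$ on the circle, and let $g$ have degree less than $m$ with $g(z)=1$. Then $(1-g(x))/(z-x)$ has degree at most $m-2$, so $y_m=e_m^T(z-T)^{-1}g(T)e_1$. It follows that

$$\beta_{m+1}|y_m|\le\frac{4\sigma}{\varrho}\max_K|g|. \tag{5.4}$$

We construct such a $g$ with $\max_K|g|\le\varepsilon_1$.

Number the eigenvalues $\lambda_l$ in the window so that the distances $\delta_l=|z-\lambda_l|$ are nondecreasing, and put

$$P(x)=\prod_l\Big(\frac{x-\lambda_l}{z-\lambda_l}\Big)^{2^l}.$$

If $|x-\lambda_l|\le\omega$, then $|x-\lambda_i|\le3\max(\delta_i,\delta_l)$ for every $i$. Using $\sum_{i<l}2^i\le2^l$ and $\delta_1\ge\varrho/2$, we obtain

$$|P(x)|\le3^{2^{q+1}}(\omega/\delta_l)^{2^l}(\delta_l/\delta_1)^{2^l}\le3^{2^{q+1}}(2\omega/\varrho)^2\le1/4.$$

On all of $K$ we have the cruder bound $|P|\le(\sigma/\omega)^{2^{q+1}}\le\varepsilon_1^{-2^{q+1}}$.

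Let $a=\operatorname{Re}z$, and let $\mathcal C_N$ be the Chebyshev polynomial of degree $N$. Let $P_0$ be the multiple of

$$\mathcal C_N\Big(1+\frac{\gamma^2-(x-a)^2}{8\sigma^2}\Big)$$

with $P_0(z)=1$. At $x=z$ the argument is real and at least $1+\gamma^2/(8\sigma^2)$. Hence $|P_0|\le1$ on $K$. Points of $K$ within $\omega$ of an eigenvalue outside the window satisfy $|x-a|\ge\gamma$, and there

$$|P_0|\le2\big(1+\gamma/(2\sigma)\big)^{-N}\le2e^{-N\gamma/(3\sigma)}.$$

Take $L=\log(1/\varepsilon_1)$, $M=\lceil L\rceil$ and $N=\lceil3(\sigma/\gamma)(2^{q+1}M+2)L\rceil$. Then $g=P^MP_0$ is at most $\varepsilon_1$ in modulus on $K$. Its degree is at most $38\cdot2^q(\sigma/\gamma)L^2<m$.

Now (5.4) gives $\xi\le\tau/\varrho$. The bound on $\eta$ follows from $\|y\|\le2/\varrho$. ∎

In particular, if $q=1$ and also $\varrho\ge26\tau/w$, then $M_0\ge w/2$. The explicit estimate of Theorem 5.1(b) then satisfies

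$$|\hat\lambda-\lambda|\le39\tau/w. \tag{5.5}$$

We now complete the proof of Theorem 5.2. Let $\varrho_0=K_q(\omega+\tau/w)$, where $K_q\ge4\cdot3^{2^q}$ is a large constant depending only on $q$.

Mark the eigenvalues of $A$ and $A'$ in the window. Mark also the Ritz values in $[\lambda-\gamma,\lambda+\gamma]\setminus K$. This set has at most $q+1$ components, so at most $3q+1$ points are marked.

For some $\varrho=16^i\varrho_0$ with $0\le i\le3q+1$, the annulus $\varrho/4<|x-\lambda|\le4\varrho$ contains no marked point. For $C_q$ large enough, $4\varrho\le\gamma$. Since $\omega<\varrho/4$, the circle $|z-\lambda|=\varrho$ is separating for both runs, and Lemma 5.4 applies.

In case (a), the runs have the same $M_j$ and the same $\eta\le13\tau/\varrho$. By Theorem 5.1(a), the enclosed eigenvalues of $A'$ and their weights give a measure admissible in Theorem 5.1(c). Thus

$$\operatorname{dist}(\lambda,\operatorname{spec}A')\le4q\varrho\Big(\frac{104\,q\tau}{w\varrho}\Big)^{1/(2q-1)}.$$

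The proviso in Theorem 5.1(c) holds for large $K_q$, because $\tau/(w\varrho)\le1/K_q$. This proves (5.3).

In case (b), the term $Vy$ in (4.4) is the same for both runs. On the circle, both residuals have norm at most $1.03\xi+\tau/(3\varrho)\le3\tau/(2\varrho)$. Therefore

$$\|(z-A)^{-1}v_1-(z-A')^{-1}v_1\|\le6\tau/\varrho^2 .$$

Let $g(z)$ be the product of $(z-\lambda')/\varrho$ over the enclosed eigenvalues $\lambda'$ of $A'$, so that $|g|\le2^q$ on the circle. Multiply the difference by $g$ and integrate. The term with $A'$ vanishes, and projection onto the eigenspace of $\lambda$ gives

$$\sqrt w\,|g(\lambda)|\le6\cdot2^q\tau/\varrho .$$

On the other hand, $|g(\lambda)|\ge\min\{1,\operatorname{dist}(\lambda,\operatorname{spec}A')/\varrho\}^q$. For large $K_q$ this minimum must be less than 1. Since $\sqrt w\ge w$, (5.3) follows. ∎

## 6. Limits of correction

The next theorem shows that none of the exponents can be improved. It holds for every $m$, including the lengths required by (5.2).

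**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $q,m\ge1$, $0<\varepsilon_1\le\varepsilon_0\le1/12$ and $\sigma=2$. In each case below there are matrices $A,A'$, runs of length $m$ for them with identical coefficients, and an eigenvalue $\lambda$ of $A$ of weight at least $1/(4q)$. Each matrix has at most $q$ eigenvalues in $(\lambda-1,\lambda+1)$.*

*(a) The runs have exactly the same $d_j$ and $p_j$, and, with $k=2q-1$,*

$$\operatorname{dist}(\lambda,\operatorname{spec}A')\ge c_0\,q^{-2}m^{-3}\,\varepsilon_0^{1-1/k}\varepsilon_1^{1/k}. \tag{6.1}$$

*(b) The runs have the same vectors, and (6.1) holds with $k=q$.*

*(c) Both runs have $F=0$, and $\operatorname{dist}(\lambda,\operatorname{spec}A')=2\varepsilon_0$.*

*Proof.* For (c), take $\alpha_1=1+\varepsilon_0$, all other $\alpha_j=1$, and all $\beta_j=\varepsilon_0$. The scalars $1,-1,-1,1,1,-1,-1,\dots$ form a run for $A=[1]$. The scalars $1,1,1,\dots$ form a run for $A'=[1+2\varepsilon_0]$.

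For (a) and (b), put

$$\nu=\frac{\varepsilon_1}{\varepsilon_0},\qquad N=m+1,\qquad\rho=\frac{\nu^{1/k}}{100N^3},\qquad\rho_*=\frac1{2N^2},\qquad\kappa=\kappa_0\varepsilon_0,$$

where $\kappa_0$ is a small absolute constant. All implied constants below are absolute. Note that $\rho/\rho_*\le1/50$ and $(\rho/\rho_*)^k\le\nu/50$.

*Two spectra with equal moments.* Let

$$D=\rho\operatorname{diag}\Big(\cos\frac{2\pi l}{2q-1}\Big)_{l=0}^{q-1},\qquad x_1=\frac{(1,\sqrt2,\dots,\sqrt2)^T}{\sqrt{2q-1}}.$$

Averaging over $2q-1$ equally spaced angles is exact for trigonometric polynomials of degree at most $2q-2$. Hence

$$x_1^TD^jx_1=x_1^T(-D)^jx_1\qquad(0\le j\le2q-2). \tag{6.2}$$

The distance from the eigenvalue $\rho$ of $D$ to $\operatorname{spec}(-D)$ is

$$\rho\Big(1-\cos\frac{\pi}{2q-1}\Big)\ge\frac{\rho}{2q^2}. \tag{6.3}$$

*A recurrence for $D$.* Let $h_1=1$, $h_i=2$ for $i>1$, and $b_0=0$. For $i<N$, define unit vectors $x_{i+1}$ and numbers $b_i>0$ by

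$$b_ix_{i+1}=(D+h_i)x_i-b_{i-1}x_{i-1}. \tag{6.4}$$

Put $c_i=b_ix_i^Tx_{i+1}$, taken to be zero for $i=0$. The inner product of (6.4) with $x_i$ gives $c_i+c_{i-1}=h_i+x_i^TDx_i$, so $|c_i-1|\le i\rho$ for $i\ge1$. In particular, the right side of (6.4) never vanishes.

The exterior product with $x_i$ gives

$$b_i\,x_i\wedge x_{i+1}=b_{i-1}\,x_{i-1}\wedge x_i+x_i\wedge Dx_i,$$

so $b_i\|x_i\wedge x_{i+1}\|\le i\rho$. Since $b_i^2=c_i^2+b_i^2\|x_i\wedge x_{i+1}\|^2$, we have $|b_i-1|\le2i\rho$.

Write $x_i=P_i(D)x_1$, where $P_1=1$ and

$$b_i(P_{i+1}-P_i)=b_{i-1}(P_i-P_{i-1})+(z+h_i-b_i-b_{i-1})P_i.$$

For $|z|\le\rho_*$, the last coefficient has modulus at most $N^{-2}$. Also $b_i\ge3/4$ for $i\ge1$. Summing twice gives $\max_i|P_i|\le1+\frac23\max_i|P_i|$, and hence

$$|P_i(z)|\le3\qquad(|z|\le\rho_*,\ i\le N). \tag{6.5}$$

Finally, let $C=I+\kappa D$. Then

$$Cx_i=\kappa b_{i-1}x_{i-1}+(1-\kappa h_i)x_i+\kappa b_ix_{i+1}, \tag{6.6}$$

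so the $x_i$ form a run for $C$ with $F=0$.

*Proof of (b).* Let $u\in\mathbb R^q$ be a unit vector orthogonal to $D^jx_1$ for $0\le j\le q-2$. By (6.5) and Cauchy's estimates for the Taylor coefficients of $P_i$,

$$|u^Tx_i|\le4(\rho/\rho_*)^{q-1}.$$

Take $A=C$ and $A'=C-2\kappa(u^TDu)uu^T$. Then

$$\|(A'-A)x_i\|\le8\kappa\rho(\rho/\rho_*)^{q-1}\le\kappa\nu\le\varepsilon_1 .$$

Thus the same vectors and coefficients form a run for $A'$.

In the exact Lanczos basis of $(D,x_1)$, the matrix $D$ is tridiagonal and the last basis vector is $\pm u$. By (6.2), all diagonal entries except the last vanish. Negating that entry gives a matrix similar to $-D$. Hence $A'$ has the spectrum of $I-\kappa D$, and (6.3) gives (6.1) for $\lambda=1+\kappa\rho$.

*Proof of (a).* Let $\tilde x_i=P_i(-D)x_1$. Apply Cauchy's estimates to $P_iP_j$, and use (6.2) and (6.5). This gives

$$|\tilde x_i^T\tilde x_j-x_i^Tx_j|\le18\sum_{l\ge2q-1}(\rho/\rho_*)^l\le\nu/2.$$

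The unit vectors $x_i'=\tilde x_i/\|\tilde x_i\|$ therefore satisfy (6.6) for $C'=I-\kappa D$, with an added residual $\phi_i'=O(\kappa\nu)$. Moreover, $c_i'=b_ix_i'^Tx_{i+1}'=c_i+O(\nu)$.

It remains to make the local inner products agree exactly. We do this by passing to bidiagonal form. Define

$$\ell_0=0,\qquad a_i=(1-\kappa h_i-\ell_{i-1}^2)^{1/2},\qquad\ell_i=\kappa b_i/a_i,$$

so that $a_i=1+O(\kappa)$ and $\ell_i=O(\kappa)$. We apply the following construction to both sequences, with $\phi_i=0$ for the unprimed one.

Let $B=C^{1/2}$, and define $z_i$ by $a_iz_i=Bx_i-\ell_{i-1}z_{i-1}$. Induction using (6.6) gives

$$Bz_i=a_ix_i+\ell_ix_{i+1}+\psi_i,\qquad a_i\psi_i=\phi_i-\ell_{i-1}\psi_{i-1}.$$

Thus $\psi_i=0$ and $\psi_i'=O(\kappa\nu)$.

Put $n_i=\|z_i\|^2-1$. Squaring the definition of $z_i$, and using (6.6) and the formula for $Bz_{i-1}$, we obtain

$$a_i^2n_i=\kappa(c_i-c_{i-1})+\ell_{i-1}^2n_{i-1}+x_i^T(\phi_i-2\ell_{i-1}\psi_{i-1}).$$

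This recurrence is contractive, so $n_i=O(\kappa)$ and $n_i'-n_i=O(\kappa\nu)$. Rescale each $z_i'$ to have norm $\|z_i\|$. This changes it by $O(\kappa\nu)$.

Now take

$$A=\begin{bmatrix}0&B\\B&0\end{bmatrix},\qquad v_{2i-1}=\begin{bmatrix}x_i\\0\end{bmatrix},\qquad v_{2i}=\begin{bmatrix}0\\z_i\end{bmatrix},$$

and define $A'$ and $v_j'$ likewise. Both sequences have coefficients $\alpha_j=0$, $\beta_{2i}=a_i$ and $\beta_{2i+1}=\ell_i$. Both have $p_j=0$ and the same $d_j=1+O(\kappa)$. Their residuals are $O(\kappa\nu)$. For small $\kappa_0$, both are therefore runs.

The eigenvalue $\lambda=(1+\kappa\rho)^{1/2}$ of $A$ has weight $1/(4q-2)$. Each matrix has $q$ eigenvalues near $1$ and $q$ near $-1$, and (6.3) gives (6.1). ∎

## 7. Conclusions

The two error parameters of $s$-step Lanczos play different roles. The recurrence error $\varepsilon_1$ acts as noise in the spectral information. The Gram matrix error $\varepsilon_0$, once measured, sets the scale below which neighboring eigenvalues become hard to separate.

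For quadrature, and for isolated eigenvalues under the conditions leading to (5.5), working precision measurements recover the linear dependence on $\Gamma$ that [3] obtains with extended precision. For two or more close eigenvalues, the error bounds do not permit a full recovery, even if every Lanczos vector is kept.

We have not optimized the constants or the powers of $m$, and we have not tested the correction numerically. It also remains open whether the rounding errors of a specific $s$-step implementation can realize the examples of Section 6, or whether their additional structure allows a smaller exponent.
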